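# Sharp limits on degree-independent structured backward errors for colleague matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noferini, Robol and Vandebril proved that perturbing the symmetric part of the colleague matrix of a polynomial $p$ of degree $n$ by $\epsilon$ changes each Chebyshev coefficient by $O(n^{5/2}\epsilon\|p\|)$, to first order. We determine how much of the dependence on $n$ can be removed if the bound may involve $p'$, and if the computed roots need only be among the roots of a nearby polynomial of degree at most $n+d$. For $d=O(n)$, in the Chebyshev-weighted $L^2$ norm, the worst first order amplification relative to $\|p\|+\|p'\|$ has exact order $(n-d)_+^{3/2}+\sqrt{\log n}$. The second term is attained by real polynomials with roots near a Cantor set, under real symmetric perturbations. For $d=3n$, a rearrangement-invariant norm of $p'$ gives a first order bound independent of $n$ if and only if it dominates the Lorentz norm $L^{2,1}$. The maximum norm is one such norm. The $L^{2,1}$ bound also holds for finite $\epsilon$ up to a small multiple of $n^{-2}$, with an additional term $O(n^4\epsilon^2\|p\|)$.

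## 1. Introduction

The zeros of a smooth function on $[-1,1]$ are commonly found by approximating it with a Chebyshev expansion $p$ and computing the eigenvalues of the colleague matrix of $p$. The degree $n$ is chosen by the approximation procedure and can be large even for a slowly varying function. It is natural to ask whether the backward error has to grow with it.

Most earlier work concerns a different source of growth, the size of the coefficients. Edelman and Murakami [4] showed that a backward stable eigensolver for the companion matrix need not be a backward stable rootfinder. Nakatsukasa and Noferini [6] treated other bases, and Noferini and Pérez [8] gave a first order analysis of the colleague matrix. Aurentz et al. [1] found that, for monomials, a structured QR algorithm has a backward error linear in the coefficients.

Noferini, Robol and Vandebril [9] identified the property responsible for this. Write the colleague matrix as $H-\frac12e_1c^T$, with $H$ symmetric, and let $H$, $e_1$ and $c$ carry separate errors $\epsilon_H$, $\epsilon_1$ and $\epsilon_c$. Then [9, Corollary 5.4], up to second order terms,

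$$|\delta p_j|\le\big(6\|c\|\epsilon_1+2\sqrt n\,\epsilon_c+(5+16\sqrt n\,\|c\|)\epsilon_H\big)n^2. \tag{1.1}$$

Casulli and Robol [3] obtained errors of this form up to a computable growth factor. Serkh and Rokhlin [11] designed a QR algorithm that needs no such factor. Both papers rely on (1.1) to return to the polynomial.

We study how far the powers of $n$ in (1.1) can be reduced. Some dependence on $p'$ is to be expected, since the perturbation $\epsilon I$ replaces $p(x)$ by $p(x-\epsilon)$. Smoothness alone does not suffice: we show that a nearly constant polynomial can suffer an error of order $n^{3/2}\epsilon\|p\|$.

That error, however, essentially multiplies $p$ by a factor close to one, which moves no root in the interval. To discount such factors, we let the nearby polynomial have degree at most $n+d$ and require it to vanish at all $n$ computed eigenvalues. The case $d=0$ is the usual backward error, up to scaling. For $d=3n$, the resulting pointwise bounds on $[-1,1]$ lose at most a factor of two. Far from the interval the relaxed notion is less informative than the usual one.

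Let $\kappa_d(p)$ be the first order amplification of $\epsilon_H$ in this backward error. We prove two sharp results. First, for large $n$ and $0\le d\le Nn$, with $N$ fixed,

$$\sup_{\deg p=n}\frac{\kappa_d(p)}{\|p\|+\|p'\|}\asymp (n-d)_+^{3/2}+\sqrt{\log n}$$

(Theorem 4.4). Doubling the degree removes every power of $n$, but no fixed multiple of the degree removes the logarithm.

Second, $\kappa_{3n}(p)$ is at most an absolute constant times $\|p'\|_{2,1}$, and this Lorentz norm is the weakest rearrangement-invariant norm that works (Theorems 5.1 and 5.3). In the coefficientwise measure of (1.1), allowing degree $4n$ replaces $n^{5/2}\|c\|\epsilon_H$ by a constant times $\|p'\|\epsilon_H$. These results concern the passage from the matrix to the polynomial. The errors committed by a particular eigensolver may still depend on $n$.

Our starting formula is a divided difference version of the expansions in [8, 9], and the polynomials $R^{(s)}p$ below are essentially the Clenshaw shifts used in [8]. Weighted divided difference kernels are well studied in operator theory. Nazarov and Peller [7] proved a weak trace class estimate for them when the function is Lipschitz, and we expand the Cauchy kernel about centres of intervals, as they do. Our proofs also use Jackson kernels, an iteration of Rubio de Francia [10], and an inequality of Montgomery and Vaughan [5]. The new steps are the estimate modulo multiples of $p$ and the constructions proving sharpness.

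Section 2 fixes the notation. Section 3 derives an exact perturbation formula and a first upper bound. Section 4 contains the lower bounds, and Section 5 the bound independent of $n$ and its optimality. Section 6 lists some remaining questions.

## 2. Colleague matrices

### 2.1. Definitions and norms

Throughout, $n\ge4$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless we say otherwise. We write $T_k$ and $U_k$ for the Chebyshev polynomials of the first and second kind, and $\mathcal P_m$ for the complex polynomials of degree at most $m$.

The measure $d\mu=\frac2\pi(1-x^2)^{-1/2}dx$ on $[-1,1]$ has mass $2$. Its orthonormal polynomials are $\phi_0=1/\sqrt2$ and $\phi_k=T_k$ for $k\ge1$. We use $\|\cdot\|$ for the $L^2(\mu)$, Euclidean and spectral norms, and $\|\cdot\|_q$ for the $L^q(\mu)$ norm. By Cauchy–Schwarz,

$$\|f\|_\infty\le\sqrt{m+1}\,\|f\|,\qquad f\in\mathcal P_m. \tag{2.1}$$

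Let $\Phi=[\phi_{n-1},\dots,\phi_0]^T$. Then $x\Phi=H\Phi+\frac12T_ne_1$, where $H$ is real symmetric and $\|H\|\le1$. The scaled colleague matrix of $p=T_n+c^T\Phi$ is $C=H-\frac12e_1c^T$, and $p(x)=2^{n-1}\det(xI-C)$ [9, Theorem 2.2]. We identify an $n\times n$ matrix $E$ with the operator $a^T\Phi\mapsto a^TE\Phi$ on $\mathcal P_{n-1}$. This preserves norms and real symmetry.

If $u^*$ is the nonincreasing rearrangement of $|u|$ with respect to $\mu$, the Lorentz norm of $u$ is

$$\|u\|_{2,1}=\int_0^\infty\mu(|u|>t)^{1/2}\,dt=\frac12\int_0^2u^*(s)s^{-1/2}\,ds.$$

It satisfies $\|u\|\le\|u\|_{2,1}\le C_q\|u\|_q$ for every $q>2$.

By a *rearrangement-invariant norm* $\|\cdot\|_X$ we mean a Banach function norm on $([-1,1],\mu)$ that depends only on $u^*$, as in [2]. Such a norm is monotone in $u^*$. By Calderón's theorem [2, Chapter 3, Theorem 2.2], a linear operator of norm at most $a$ on both $L^1(\mu)$ and $L^\infty(\mu)$ has norm at most $a$ on $X$. For the averaging operator this gives

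$$\|u\|_1\|1\|_X\le2\|u\|_X. \tag{2.2}$$

### 2.2. Divided differences

For a scalar $x$, define $R_x:\mathcal P_n\to\mathcal P_{n-1}$ by

$$(R_xf)(y)=\frac{f(y)-f(x)}{y-x}.$$

Let $J$ be the shift $\phi_k\mapsto\phi_{k-1}$, $\phi_0\mapsto0$. Let $D\phi_k=D_k\phi_k$, where $D_0=1/\sqrt2$ and $D_k=1$ otherwise.

**Lemma 2.1.** *We have*

$$R_x=2DJ(I-2xJ+J^2)^{-1}=\sum_{s=0}^{n-1}\phi_s(x)R^{(s)},\qquad R^{(s)}=4D_s\,DJ^{s+1}(I-J^2)^{-1}. \tag{2.3}$$

*For $x\in[-1,1]$, the restriction of $R_x$ to $\mathcal P_{n-1}$ has trace norm at most $2n^2$. Moreover, $\big(\int\|R_x\|^2d\mu(x)\big)^{1/2}\le3n^{3/2}$.*

*Proof.* Induction with $R_xT_{k+1}=2T_k+2xR_xT_k-R_xT_{k-1}$ gives

$$R_xT_k=U_{k-1}(x)+2\sum_{j=1}^{k-1}U_{k-1-j}(x)T_j,\qquad k\ge1. \tag{2.4}$$

Thus $R_x=2D\sum_{k<n}U_k(x)J^{k+1}$, and (2.3) follows from

$$\sum_{k\ge0}U_k(x)t^k=\frac1{1-2xt+t^2}=\frac{1+2\sum_{s\ge1}T_s(x)t^s}{1-t^2}.$$

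For $x=\cos\theta$, the operator $(I-2xJ+J^2)^{-1}$ is the product of $(I-e^{i\theta}J)^{-1}$ and $(I-e^{-i\theta}J)^{-1}$. On $\mathcal P_{n-1}$ each factor has Frobenius norm at most $n$, which gives the trace norm bound. The last claim follows from $\|R_x\|\le2\sum_{k<n}|U_k(x)|$ and $\|U_k\|^2=2(k+1)$. ∎

For an operator $F$ on $\mathcal P_{n-1}$ and $f\in\mathcal P_n$, put

$$(G_Ff)(x)=(FR_xf)(x)=\sum_{s=0}^{n-1}\phi_s(x)\,(FR^{(s)}f)(x). \tag{2.5}$$

This is a polynomial of degree at most $2n-2$.

## 3. Mixed backward errors with additional degrees

We use the perturbation model of [9]:

$$\widehat C=H+\delta H-\tfrac12(e_1+\delta e_1)(c+\delta c)^T,\qquad \|\delta H\|\le\epsilon_H,\quad\|\delta e_1\|\le\epsilon_1,\quad\|\delta c\|\le\epsilon_c. \tag{3.1}$$

The computed roots are the zeros of $\hat p(x)=2^{n-1}\det(xI-\widehat C)$.

**Definition 3.1.** The *backward error with $d$ additional degrees* is

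$$\eta_d=\min_{h\in\mathcal P_d}\|h\hat p-p\|.$$

Its *amplification factor*, taken with $\delta e_1=\delta c=0$, is

$$\kappa_d(p)=\limsup_{\epsilon\to0}\ \sup_{\|\delta H\|\le\epsilon}\frac{\eta_d}{\epsilon}.$$

Thus $\eta_d$ is the least norm of a $\delta p\in\mathcal P_{n+d}$ such that $p+\delta p$ vanishes at all the computed roots, with multiplicity. Since $\eta_d\le\|\hat p-p\|$, lower bounds on $\eta_d$ also apply to the error $\hat p-p$ studied in [9]. We consider $d=O(n)$, the range in which (2.1) gives the same pointwise control as for $d=0$, up to a constant.

**Theorem 3.2.** *For every $n\times n$ matrix $E$ there is a linear operator $W$ on $\mathcal P_n$, depending polynomially on $E$ and preserving $\mathcal P_{n-1}$, with the following properties.*

1. *For every vector $a$, $W(T_n+a^T\Phi)(x)=2^{n-1}\det(xI-H-E+\frac12e_1a^T)$.*
2. *For every $f\in\mathcal P_n$,*
$$Wf=wf-G_{WE}f,\qquad w(x):=(W1)(x)=\det(I+R_xE). \tag{3.2}$$
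3. *If $\gamma:=n^2\|E\|\le1/20$, then $\|w-1\|_\infty\le3\gamma$ and $\|W\|\le2$.*

*Proof.* For $f=f_nT_n+a^T\Phi$, set

$$(Wf)(x)=2^{n-1}\det\begin{bmatrix}f_n&a^T\\-\frac12e_1&xI-H-E\end{bmatrix}.$$

This is linear in $f$ and preserves the coefficient of $x^n$. A Schur complement gives the first property. In particular $W=I$ when $E=0$.

Fix $x$. The linear combinations of the last $n$ rows are the coefficient vectors of the polynomials $(y-x)g(y)+(Eg)(y)$, with $g\in\mathcal P_{n-1}$. Hence $W$ maps each of these to a polynomial vanishing at $x$. The choice $g=R_xf$ gives

$$(Wf)(x)-f(x)w(x)+(WER_xf)(x)=0.$$

Expansion along the first row shows that $w(x)$ is a fixed constant times the determinant of the map $g\mapsto(y-x)g+Eg$ from $\mathcal P_{n-1}$ to $\mathcal P_n/\mathcal P_0$. When $E=0$, this map has inverse $R_x$ and $w=1$. Therefore $w(x)=\det(I+R_xE)$.

If $Y$ has trace norm $t$, then $|\det(I+Y)-1|\le e^t-1$. Lemma 2.1 thus gives $\|w-1\|_\infty\le e^{2\gamma}-1\le3\gamma$. By (2.1),

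$$|(G_{WE}f)(x)|\le\sqrt n\,\|W\|\,\|E\|\,\|R_x\|\,\|f\|.$$

Using Lemma 2.1 in (3.2), we get $\|W\|\le1+3\gamma+3\gamma\|W\|$, so $\|W\|\le2$. ∎

**Corollary 3.3.** *Let $t_E(x)=\operatorname{tr}(R_xE)$. The derivative of $\hat p$ in the direction $\delta H=E$ is*

$$\dot p_E=t_E\,p-G_Ep\in\mathcal P_{n-1},$$

*and*

$$\kappa_d(p)=\max_{\|E\|\le1}\operatorname{dist}(\dot p_E,\ p\,\mathcal P_d). \tag{3.3}$$

*Proof.* For the first formula, differentiate (3.2) at $E=0$. For the second, note that $\eta_d=\operatorname{dist}(\hat p-p,\hat p\,\mathcal P_d)$. For fixed $p$ and $d$, the orthogonal projectors onto $\hat p\,\mathcal P_d$ and $p\,\mathcal P_d$ differ by $O(\epsilon)$. Replacing one by the other changes the distance by $O(\epsilon^2)$. ∎

The right side of (3.3) is homogeneous in $p$. We use it to define $\kappa_d(p)$ for every $p$ of degree $n$, so our examples need not be monic.

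**Lemma 3.4.** *For every $p$ of degree $n$ and every $d\ge0$,*

$$\kappa_d(p)\le4(n-d-2)_+^{3/2}\|p\|_\infty+16\sqrt{1+\log n}\,\|p'\|.$$

*Proof.* Let $\|E\|\le1$ and $m=(n-d-2)_+$. We have

$$\operatorname{dist}(\dot p_E,p\,\mathcal P_d)\le\|p\|_\infty\operatorname{dist}(t_E,\mathcal P_d)+\|G_Ep\|.$$

The coefficient of $\phi_s$ in $t_E$ is $\operatorname{tr}(R^{(s)}E)$. For a unit vector $(v_s)_{d<s<n}$, formula (2.3) gives

$$\sum_sv_s\operatorname{tr}(R^{(s)}E)=4\operatorname{tr}\big(D(I-J^2)^{-1}YJ^{d+2}E\big),\qquad Y=\sum_sv_sJ^{s-d-1}.$$

The space $J^{d+2}\mathcal P_{n-1}$ has dimension $m$ and is invariant under $J$. On it, $(I-J^2)^{-1}$ and $Y$ have Frobenius norms at most $m$ and $\sqrt m$. Hence $\operatorname{dist}(t_E,\mathcal P_d)\le4m^{3/2}$.

Next write $p=\sum p_kT_k$ and $p'=a_0/2+\sum_{k\ge1}a_kT_k$. Then $2kp_k=a_{k-1}-a_{k+1}$ for $k\ge1$, and $\|a\|\le\sqrt2\|p'\|$. For $k\geq1$, the coefficients of $b=(I-J^2)^{-1}p$ are $b_k=p_k+p_{k+2}+\cdots$. Summation by parts gives

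$$b_k=\frac{a_{k-1}}{2k}-\sum_{j=k+1,k+3,\dots}\frac{a_j}{j^2-1},\qquad\text{so}\qquad k|b_k|\le\frac{|a_{k-1}|}2+\sum_{j\ge k}\frac{|a_j|}j.$$

By the dual form of Hardy's inequality, the last sum has $\ell^2$ norm at most $2\|a\|$. Thus $\sum k^2|b_k|^2\le16\|p'\|^2$. Finally, (2.5) and $|\phi_s|\le1$ yield

$$\|G_Ep\|\le4\sum_{s=1}^n\|J^sb\|\le4\Big(\sum_{s=1}^n\frac1s\Big)^{1/2}\Big(\sum_{s=1}^ns\sum_{k\ge s}|b_k|^2\Big)^{1/2}\le16\sqrt{1+\log n}\,\|p'\|.\qquad∎$$

## 4. Lower bounds

Both terms in Lemma 3.4 are necessary, even for real polynomials and real symmetric perturbations.

### 4.1. Nearly constant polynomials

**Lemma 4.1.** *Let $m=n-d-2\ge2$ and $p=1+\alpha T_n$. There is a real symmetric $E$, with $\|E\|\le1$, such that*

$$\lim_{\alpha\to0}\operatorname{dist}(\dot p_E,p\,\mathcal P_d)\ge m^{3/2}/3.$$

*Proof.* Put $k=d+\lceil m/2\rceil$. Let $E_0T_j=T_{j+k+1}$ for $1\le j\le\lfloor m/2\rfloor$, and let $E_0$ vanish on the other basis vectors. Take $E=(E_0+E_0^*)/2$.

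The operator $R_xE_0^*$ lowers degrees, so its trace is zero. By (2.4), $t_E=\lfloor m/2\rfloor U_k$. The expansion $U_k=2T_k+2T_{k-2}+\cdots$ has at least $m/4$ terms of degree greater than $d$. Hence

$$\operatorname{dist}(t_E,\mathcal P_d)\ge\lfloor m/2\rfloor\sqrt m\ge m^{3/2}/3.$$

As $\alpha\to0$, we have $\dot p_E\to t_E$, and the subspace $p\,\mathcal P_d$ tends to $\mathcal P_d$. ∎

### 4.2. Roots near a Cantor set

Subtracting a multiple of $p$ does not change the values of $\dot p_E$ at the roots of $p$. We shall make these values large at many roots at once.

**Lemma 4.2.** *Let $Z\subset[-\frac12,\frac12]$ have at least two points, with mutual distances at least $16\pi/n$.*

1. *Every $r\in\mathcal P_{n+d}$ satisfies $\sum_{z\in Z}|r(z)|^2\le(n+d)\|r\|^2$.*
2. *There is a linear map $V:\mathbb C^Z\to\operatorname{span}\{T_k:n/2\le k<n\}$, with a real matrix, such that $\|V\|\le1$ and $(Va)(z)=\sqrt{n/8}\,a_z$ for $z\in Z$.*

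*Proof.* Montgomery and Vaughan [5, Theorem 1] proved that, if the angles $\theta_j$ are separated by $\delta$ modulo $2\pi$, then

$$\Big|\sum_{j\ne l}\frac{u_j\bar u_l}{\sin((\theta_j-\theta_l)/2)}\Big|\le\frac{2\pi}\delta\|u\|^2.$$

Let $k$ run through $m$ consecutive integers. Expanding the square and summing the geometric series shows that $\sum_k|\sum_ju_je^{ik\theta_j}|^2$ differs from $m\|u\|^2$ by at most $(2\pi/\delta)\|u\|^2$. The angles $\pm\arccos z$ are separated by $16\pi/n$. Giving them coefficients $a_z/2$, we obtain

$$\frac{m-n/8}2\|a\|^2\le\sum_k\Big|\sum_za_zT_k(z)\Big|^2\le\frac{m+n/8}2\|a\|^2.$$

The upper bound for $0\le k\le n+d$ gives the first claim by duality. For $n/2\le k<n$ we have $m\ge3n/8$. The evaluation matrix on $Z$ then has full row rank and singular values at least $\sqrt{n/8}$. Take $V$ to be $\sqrt{n/8}$ times its pseudoinverse. ∎

Perform the middle-thirds construction on $[-\frac12,\frac12]$. At level $l\ge0$ there are $2^l$ intervals of length $3^{-l}$, whose union we call $\mathcal C_l$. The *gap* of such an interval is its middle third, and its *core* is the middle half of the gap.

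Fix $L\ge1$ and slopes $\sigma_0,\dots,\sigma_{L-1}>0$. On each gap of level $l<L$, let $f$ be $\sigma_l$ times the distance to the endpoints of that gap. Set $f=0$ elsewhere, and put

$$\beta=\min_l3^{-l}\sigma_l,\qquad\Sigma=\sum_{l<L}(2/3)^{l/2}\sigma_l.$$

**Theorem 4.3.** *There is an absolute constant $A_0$ with the following property. If $n\ge A_0\max_l\sigma_l/\beta$, then there are a real polynomial $p$ of degree $n$ and a real symmetric $E$, with $\|E\|\le1$, such that*

$$\operatorname{dist}(\dot p_E,p\,\mathcal P_d)\gtrsim\sqrt{\frac n{n+d}}\;\Sigma\qquad\text{for all }d\ge0.$$

*Moreover, $\|p\|\lesssim\|f'\|_1$, and $\|p'\|_X\lesssim\|f'\|_X$ for every rearrangement-invariant norm.*

*Proof.* We construct the polynomial, locate some of its roots, and then define the perturbation.

*The polynomial.* Let $m$ be the largest odd integer with $4(m-1)<n/2$. Let $\chi$ be the multiple of $(T_m(t/2)/t)^4$ with $\int_{-2}^2\chi=1$. Since $|T_m(t/2)|=|\sin(m\arcsin(t/2))|$ and $m\asymp n$,

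$$0\le\chi(t)\lesssim n(1+n|t|)^{-4},\qquad|t|\le2.$$

Define $(Au)(x)=\int_{-1/2}^{1/2}\chi(x-s)u(s)\,ds$, a polynomial of degree less than $n/2$. We have $\int\chi(x-s)\,d\mu(x)\lesssim1$ for $|s|\le\frac12$. So $A$ has norm $\lesssim1$ on $L^1(\mu)$ and on $L^\infty(\mu)$, and hence on $X$.

The function $f$ is Lipschitz and supported in $[-\frac12,\frac12]$. Therefore $(Af)'=Af'$ and $\|Af-f\|_\infty\lesssim\max_l\sigma_l/n$. Choose $A_0\ge96\pi$ so large that $\|Af-f\|_\infty\le\beta/100$, and set

$$p=Af-\frac\beta{50}+\alpha T_n,\qquad0<\alpha\le\min\Big\{\frac\beta{200},\frac{\|f'\|_1}{n^2}\Big\}.$$

Then $\|p\|\lesssim\|f\|_\infty\lesssim\|f'\|_1$. The bound on $\|p'\|_X$ follows from $|T_n'|\le n^2$ and (2.2).

*The roots.* At the endpoints of every gap, $p<0$. On a core of level $l<L$ we have $f\ge3^{-l}\sigma_l/12$, and so

$$p\ge3^{-l}\sigma_l/24. \tag{4.1}$$

In each gap of level $L-1$, choose one root of $p$ on either side of the core. These $2^L$ roots form a set $Z$ with mutual distances at least $3^{-L}/2$. Since $n\ge A_03^{L-1}$, Lemma 4.2 applies to $Z$.

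*The perturbation.* An interval $Q$ of level $l<L$ contains $2^{L-l}$ points of $Z$, half on each side of its core. Define $\xi_Q\in\mathbb R^Z$ to be $2^{(l-L)/2}$ at those on the left, $-2^{(l-L)/2}$ at those on the right, and zero elsewhere. These Haar vectors are orthonormal.

Let $\zeta_Q$ be the indicator of the core of $Q$, normalized in $L^2(\mu)$. These functions are also orthonormal. With $\Pi$ the orthogonal projector onto degrees less than $n/2$, define

$$E_0u=\sum_Q\langle\Pi u,\zeta_Q\rangle\,V\xi_Q,\qquad E=E_0+E_0^*.$$

Bessel's inequality gives $\|E_0\|\le1$. Since $E_0=(I-\Pi)E_0\Pi$, we have $\|E\|\le1$ and $E\Pi=E_0$.

For $z\in Z$, the polynomial $R_zp-\alpha R_zT_n$ has degree less than $n/2$. Corollary 3.3 therefore gives

$$-\dot p_E(z)=(ER_zp)(z)=\sqrt{\frac n8}\sum_{Q\ni z}\xi_Q(z)\int\frac{p(y)}{y-z}\,\zeta_Q(y)\,d\mu(y)+O(\alpha). \tag{4.2}$$

The constant in $O(\alpha)$ depends only on $n$ and $L$, and not on the choice of $Z$.

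Every term of the sum is positive, because $\xi_Q(z)$ has the sign of $y-z$ on the core of $Q$. If $Q$ has level $l$, then $|y-z|\le3^{-l}$, and the core has measure $\asymp3^{-l}$. By (4.1), its term is at least a constant times

$$2^{(l-L)/2}\sigma_l3^{-l/2}=2^{-L/2}(2/3)^{l/2}\sigma_l.$$

There is one term for each level. For small enough $\alpha$, it follows that $|\dot p_E(z)|\gtrsim\sqrt n\,2^{-L/2}\Sigma$ at all $2^L$ points of $Z$.

Every $r\in\dot p_E+p\,\mathcal P_d$ belongs to $\mathcal P_{n+d}$ and agrees with $\dot p_E$ on $Z$. By Lemma 4.2, $(n+d)\|r\|^2\gtrsim n\Sigma^2$. ∎

### 4.3. The exact order

**Theorem 4.4.** *Fix $N\ge1$. For $n\ge A_0$ and $0\le d\le Nn$,*

$$\sup_{\deg p=n}\frac{\kappa_d(p)}{\|p\|+\|p'\|}\asymp(n-d)_+^{3/2}+\sqrt{\log n},$$

*with constants depending only on $N$. The same holds if $p$ is restricted to be real and $\delta H$ to be real symmetric.*

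*Proof.* The upper bound follows from Lemma 3.4 and $\|p\|_\infty\lesssim\|p\|+\|p'\|$. Lemma 4.1 gives the lower bound of order $(n-d)^{3/2}$ when $n-d\ge4$. Otherwise that term is bounded and can be absorbed in the second.

For the second term, take $\sigma_l=(3/2)^{l/2}$ in Theorem 4.3. Then $\max_l\sigma_l/\beta=3^{L-1}$, so we may choose $L=1+\lfloor\log_3(n/A_0)\rfloor$. We have $\Sigma=L$, whereas

$$\|f'\|^2\asymp\sum_{l<L}\sigma_l^2(2/3)^l=L.$$

Thus $\|p\|+\|p'\|\lesssim\sqrt L$ and $\kappa_d(p)\gtrsim L/\sqrt{N+1}$. ∎

## 5. A bound independent of the degree

### 5.1. The bound and its optimality

A slightly stronger norm of $p'$ removes the logarithm. We prove this for finite perturbations of all three components in (3.1). Let $\mathcal E_n$ be the closed region bounded by the ellipse with foci $\pm1$ whose semiaxes sum to $1+1/n$.

**Theorem 5.1.** *There is an absolute constant $\gamma_0>0$ such that the following holds. Let $p=T_n+c^T\Phi$, and assume (3.1) with $\epsilon:=\epsilon_H+\epsilon_1\le\gamma_0n^{-2}$. Then there is an $h\in\mathcal P_{3n}$, with $|h-1|\le\frac12$ on $\mathcal E_n$, such that $\delta p=h\hat p-p=\sum_j\delta p_jT_j$ satisfies*

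$$\|\delta p\|\lesssim\epsilon\|p'\|_{2,1}+\epsilon_1\|c\|+\epsilon_c+n^4\epsilon^2\|p\|, \tag{5.1}$$

$$\max_j|\delta p_j|\lesssim\epsilon\|p'\|+\epsilon_1\|c\|+\epsilon_c+n^4\epsilon^2\|p\|. \tag{5.2}$$

*In particular, every eigenvalue of $\widehat C$ is a root of $p+\delta p$, and $p+\delta p$ has no other roots in $\mathcal E_n$.*

The last term is at most $\epsilon\|p\|$ when $\epsilon\le n^{-4}$. Since $\|T_k'\|^2=2k^3$, we always have $\|p'\|\lesssim n^2\|p\|$, and the bounds are most useful when $\|p'\|$ is much smaller than this.

The proof rests on an approximate reciprocal of $p$, whose construction is given in Section 5.2.

**Lemma 5.2.** *For every $p$ of degree $n$ there is a $v\in\mathcal P_n$ with the following property. Put $\omega=1-vp$. For every operator $F$ on $\mathcal P_{n-1}$, the polynomial $G=G_Fp$ satisfies*

$$\|vG\|_\infty\lesssim n^2\|F\|,\qquad\|\omega G\|\lesssim\|F\|\,\|p'\|_{2,1},\qquad\|\omega G\|_1\lesssim\|F\|\,\|p'\|.$$

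*Proof of Theorem 5.1.* Take $\gamma_0\le1/60$ and let $S=I+\delta e_1e_1^T$. Then

$$S^{-1}\widehat CS=H+E-\tfrac12e_1\tilde c^T,\qquad E=S^{-1}(HS-SH+\delta H\,S),\qquad\tilde c^T=(c+\delta c)^TS.$$

Here $\|E\|\le3\epsilon$, and $q=(\tilde c-c)^T\Phi$ satisfies $\|q\|\le\epsilon_1\|c\|+2\epsilon_c$. By Theorem 3.2, $\hat p=W(p+q)$ and $\|W\|\le2$.

Apply Lemma 5.2 with $F=WE$. Substituting $G=vGp+\omega G$ in (3.2) gives

$$\hat p=(1+g)p-\omega G+Wq,\qquad g=w-1-vG\in\mathcal P_{3n},\qquad\|g\|_\infty\lesssim n^2\epsilon.$$

Set $h=1-g$. Bernstein's growth inequality gives $|g|\le(1+1/n)^{3n}\|g\|_\infty$ on $\mathcal E_n$, which is at most $\frac12$ if $\gamma_0$ is small enough. Finally,

$$\delta p=-g^2p-h\,\omega G+h\,Wq.$$

Taking $L^2$ norms proves (5.1). Taking $L^1$ norms and using $|\delta p_j|\le\|\delta p\|_1$ proves (5.2). ∎

The freedom to choose the slopes in Theorem 4.3 shows that the norm in (5.1) is optimal.

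**Theorem 5.3.** *Fix an integer $N\ge3$ and a rearrangement-invariant norm $\|\cdot\|_X$. The following are equivalent.*

1. *There is a $K$ such that $\kappa_{Nn}(p)\le K(\|p\|+\|p'\|_X)$ for all $n\geq 4$ and all $p$ of degree $n$.*
2. *There is a $K'$ such that $\|u\|_{2,1}\le K'\|u\|_X$ for all measurable $u$.*

*In particular, the first statement holds for $X=L^q(\mu)$ exactly when $q>2$.*

*Proof.* Theorem 5.1 gives $\kappa_{Nn}(p)\le\kappa_{3n}(p)\lesssim\|p'\|_{2,1}$. So the second statement implies the first.

Assume the first statement. Theorem 4.3 with $n$ large, together with (2.2), gives $\Sigma\le K''\|f'\|_X$. The constant $K''$ is independent of $L$ and of the slopes.

Let $u$ be bounded, with $\inf|u|>0$. Put $t_l=\mu(\mathcal C_l)\asymp(2/3)^l$ and choose $\sigma_l=u^*(t_l)$. Then $|f'|$ has the same distribution as the function equal to $u^*(t_l)$ on $[t_{l+1},t_l)$ for $l<L$, and zero elsewhere. This function is at most $u^*$, so $\|f'\|_X\le\|u\|_X$. Since $u^*$ is nonincreasing, letting $L\to\infty$ gives

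$$\|u\|_{2,1}\lesssim u^*(t_0)+\sum_{l\ge0}u^*(t_{l+1})t_l^{1/2}\lesssim\sum_{l\ge0}(2/3)^{l/2}u^*(t_l)\le K''\|u\|_X.$$

For general $u$, apply this to $\min(|u|,k)+1/k$ and let $k\to\infty$. ∎

### 5.2. Proof of Lemma 5.2

All intervals in this section are closed subintervals of $[-1,1]$. Put

$$B(x,t)=[x-t,x+t]\cap[-1,1],\qquad\Delta(x)=\frac{\sqrt{1-x^2}}n+\frac1{n^2}.$$

Direct integration gives $\mu(B(x,t))\asymp t/(\sqrt{1-x^2}+\sqrt t)$ for $0<t\le2$. Consequently, for $k\ge1$,

$$\mu(B(x,kt))\lesssim k\,\mu(B(x,t)),\qquad\mu(B(x,k\Delta(x)))\lesssim k/n. \tag{5.3}$$

It also gives $\mu(Q)\lesssim|Q|/\sqrt{1-x^2}$ for each $x$ in an interval $Q$, and hence

$$\frac1{|Q|}\int_Q|u|\,dx\lesssim\frac1{\mu(Q)}\int_Q|u|\,d\mu. \tag{5.4}$$

From $|\Delta(x)-\Delta(s)|\le\sqrt{2|x-s|}/n$ we obtain

$$\Delta(x)\le2\Delta(s)+\tfrac12|x-s|. \tag{5.5}$$

Let $Mu(x)$ be the supremum of the $\mu$-averages of $|u|$ over intervals containing $x$. In the variable $\arccos x$, this is the Hardy–Littlewood maximal function. It is of weak type $(1,1)$ and, by interpolation, bounded on $L^2$ and $L^{2,1}$; see [2]. The weak type bound gives Kolmogorov's inequality: for every measurable set $\Omega$,

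$$\int_\Omega M(|u|^2)^{1/2}d\mu\lesssim\int_0^\infty\min\{\mu(\Omega),\|u\|^2t^{-2}\}\,dt=2\mu(\Omega)^{1/2}\|u\|. \tag{5.6}$$

We first replace $|p'|$ by a more regular majorant.

**Lemma 5.4.** *There is a bounded function $\psi\ge n^{-3/2}\|p'\|/\Delta$, with $\|\psi\|\lesssim\|p'\|$ and $\|\psi\|_{2,1}\lesssim\|p'\|_{2,1}$, such that for every interval $Q$,*

$$\int_Q\psi\,d\mu\lesssim\mu(Q)\inf_Q\psi,\qquad\max_{x,y\in Q}|p(x)-p(y)|\lesssim|Q|\inf_Q\psi. \tag{5.7}$$

*In particular, $|(R_xp)(y)|\lesssim\min\{\psi(x),\psi(y)\}$ on $[-1,1]^2$.*

*Proof.* Let $\psi_0=|p'|+n^{-3/2}\|p'\|/\Delta$. Since

$$\|1/\Delta\|_{2,1}\lesssim\int_0^{n^2}(n/t)^{1/2}dt=2n^{3/2},$$

the two norm bounds hold for $\psi_0$. Let $a\ge1$ bound the norm of $M$ on both spaces. Following Rubio de Francia [10], put $\psi=\sum_{k\ge0}(2a)^{-k}M^k\psi_0$. This at most doubles both norms, and $M\psi\le2a\psi$ everywhere. The first inequality in (5.7) follows. The second follows from the first, from (5.4), and from $|p'|\le\psi$. ∎

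**Lemma 5.5.** *There is a $v\in\mathcal P_n$, with $\|v\|_\infty\le n^{3/2}/\|p'\|$, such that $\omega=1-vp$ satisfies*

$$|\omega|\lesssim1,\qquad|\omega p|\lesssim\Delta\psi\qquad\text{on }[-1,1]. \tag{5.8}$$

*Proof.* Put $\tau=\Delta\psi$. Let $v_0=1/p$ where $|p|>\tau$, and $v_0=0$ elsewhere. Then $|v_0|\le n^{3/2}/\|p'\|$.

Write $x=\cos\theta$, $s=\cos\theta'$ and $\lambda=1+n|\theta-\theta'|$. Take $m=\lfloor n/4\rfloor+1$, let $k(t)$ be proportional to $(\sin(mt/2)/\sin(t/2))^8$, and set

$$\mathcal K(x,s)=k(\theta-\theta')+k(\theta+\theta').$$

We normalize $k$ so that $\int\mathcal K(x,s)\,d\mu(s)=1$ for all $x$. This Jackson kernel is a polynomial of degree at most $n$ in $x$, and $0\le\mathcal K\lesssim n\lambda^{-8}$. Define $v(x)=\int\mathcal K(x,s)v_0(s)\,d\mu(s)$. The bound on $v$ follows, and

$$\omega(x)=\int\mathcal K(x,s)\big(1-v_0(s)p(x)\big)\,d\mu(s).$$

We have $|x-s|\le\lambda^2\Delta(s)$ and $\Delta(s)\le\lambda\Delta(x)$. By (5.7), $|p(x)-p(s)|\lesssim\lambda^2\tau(s)$. Considering the two cases in the definition of $v_0$, we find

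$$|1-v_0(s)p(x)|\lesssim\frac{\lambda^2\tau(s)}{\max\{|p(s)|,\tau(s)\}},\qquad|p(x)|\lesssim\lambda^2\max\{|p(s)|,\tau(s)\}.$$

Therefore $|\omega(x)|\lesssim\int n\lambda^{-6}d\mu(s)\lesssim1$, and

$$|\omega(x)p(x)|\lesssim\Delta(x)\int n\lambda^{-3}\psi(s)\,d\mu(s)\lesssim\Delta(x)M\psi(x)\lesssim\Delta(x)\psi(x).\qquad∎$$

*Proof of Lemma 5.2.* Take $\psi$ and $v$ from the last two lemmas, and assume $\|F\|\le1$. Extend $F$ to $L^2(\mu)$ by zero on $\mathcal P_{n-1}^\perp$. By (2.1),

$$\|Fu\|_\infty\le\sqrt n\,\|u\|,\qquad u\in L^2(\mu). \tag{5.9}$$

Hence $\|G\|_\infty\lesssim\sqrt n\,\|\psi\|\lesssim\sqrt n\,\|p'\|$, which gives $\|vG\|_\infty\lesssim n^2$.

*A partition adapted to $p$.* Call a dyadic subinterval $Q$ of $[-1,1]$ *terminal* if

$$\text{(a)}\quad|Q|\le\min_Q\Delta\qquad\text{or}\qquad\text{(b)}\quad\min_{3Q}|p|\ge|Q|\inf_Q\psi.$$

Here $3Q=B(y_Q,3|Q|/2)$, and $y_Q$ is the centre of $Q$. Since $\Delta\ge n^{-2}$, the maximal terminal intervals form a finite partition $\mathcal Q$ of $[-1,1]$, up to endpoints.

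If $Q\in\mathcal Q$ is not the whole interval, its parent $Q'$ fails both conditions. The failure of (b), together with (5.7) on $3Q'$, gives

$$\max_Q|p|\lesssim|Q|\inf_Q\psi. \tag{5.10}$$

The failure of (a) gives an $s\in Q'$ with $\Delta(s)<2|Q|$. If $y\in Q$ and $x\notin3Q$, then $|Q|\le|x-y|$ and $|x-s|\le3|x-y|$. By (5.5),

$$\Delta(x)\le6|x-y|. \tag{5.11}$$

Let $\mathcal N_x$ be the union of those $Q\in\mathcal Q$ with $x\in3Q$. Split the divided difference as

$$(R_xp)(y)=\mathbf 1_{\mathcal N_x}(y)(R_xp)(y)-p(x)\frac{\mathbf 1_{\mathcal N_x^c}(y)}{y-x}+\frac{\mathbf 1_{\mathcal N_x^c}(y)p(y)}{y-x}.$$

Applying $F$ in the variable $y$ and evaluating at $x$ gives $G=G_1+G_2+G_3$. If $\mathcal Q$ consists of the whole interval, then $G_2=G_3=0$.

*The first term.* Let $Q\in\mathcal Q$ be a longest interval with $x\in3Q$. Then $\mathcal N_x\subset B:=B(x,2|Q|)$. Using $|(R_xp)(y)|^2\lesssim\psi(x)\psi(y)$, (5.7) and (5.9), we get

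$$|G_1(x)|^2\lesssim n\,\psi(x)\,\mu(B)\inf_B\psi.$$

If $|Q|\le4\Delta(x)$, then (5.3) gives $n\mu(B)\inf_B\psi\lesssim\psi(x)$.

Otherwise $Q$ cannot satisfy (a), because (a) and (5.5) would imply $|Q|\le2\Delta(x)+|Q|/2$. So (b) holds, and $\inf_B\psi\le|p(x)|/|Q|$. By (5.3), $n\mu(B)\inf_B\psi\lesssim|p(x)|/\Delta(x)$.

In both cases, (5.8) yields $|\omega G_1|\lesssim\psi$.

*The second term.* By (5.11), (5.3) and a dyadic decomposition in $|y-x|$,

$$\int_{\mathcal N_x^c}\frac{d\mu(y)}{|y-x|^2}\lesssim\sum_{j\ge0}\frac{2^j/n}{4^j\Delta(x)^2}\lesssim\frac1{n\Delta(x)^2}.$$

Thus $|G_2|\lesssim|p|/\Delta$ by (5.9), and again $|\omega G_2|\lesssim\psi$.

*The third term.* For $y\in Q$ and $x\notin3Q$, we have $|y-y_Q|\le|Q|/2$ and $|x-y_Q|\ge3|Q|/2$. Expanding $1/(y-x)$ about $y_Q$ gives

$$G_3(x)=-\sum_{Q\in\mathcal Q}\sum_{j\ge0}\frac{\mathbf 1_{(3Q)^c}(x)}{(x-y_Q)^{j+1}}\;F\big[(y-y_Q)^j\mathbf 1_Q\,p\big](x).$$

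For $u\in L^2(\mu)$, Cauchy–Schwarz in each term gives

$$\int|uG_3|\,d\mu\le\sum_Q\sum_{j\ge0}3^{-j}\,\|\mathbf 1_Qp\|\Big(\int_{(3Q)^c}\frac{|u(x)|^2}{|x-y_Q|^2}\,d\mu(x)\Big)^{1/2}.$$

By (5.3), the last integral is at most

$$\sum_{i\ge0}\frac{\mu(B(y_Q,2^{i+1}|Q|))}{4^i|Q|^2}\inf_QM(|u|^2)\lesssim\frac{\mu(Q)}{|Q|^2}\inf_QM(|u|^2).$$

By (5.10), $\|\mathbf 1_Qp\|\lesssim|Q|\mu(Q)^{1/2}\inf_Q\psi$. Hence

$$\int|uG_3|\,d\mu\lesssim\sum_Q\mu(Q)\,\inf_Q\psi\;\inf_QM(|u|^2)^{1/2}\le\int\psi\,M(|u|^2)^{1/2}d\mu.$$

*Combining the terms.* Since $|\omega|\lesssim1$, and $|u|\le M(|u|^2)^{1/2}$ almost everywhere,

$$\int|u\,\omega G|\,d\mu\lesssim\int\psi\,M(|u|^2)^{1/2}d\mu.$$

Taking $u=1$ gives $\|\omega G\|_1\lesssim\|\psi\|\lesssim\|p'\|$. For general $u$, apply (5.6) to the sets $\{\psi>t\}$ and integrate in $t$. This bounds the right side by a constant times $\|\psi\|_{2,1}\|u\|$. By duality, $\|\omega G\|\lesssim\|p'\|_{2,1}$. ∎

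## 6. Conclusions

For the structured perturbations of [9], we have determined the exact trade-off between the degree of the nearby polynomial and the first order backward error relative to $\|p\|+\|p'\|$, as long as that degree is $O(n)$. The amplification has order $n^{3/2}$ at degree $n$ and falls to order $\sqrt{\log n}$ at degree $2n$. A Cantor set of roots prevents any further decrease. At degree $4n$, the dependence on $n$ disappears for exactly those rearrangement-invariant norms of $p'$ that dominate $L^{2,1}$.

We have not optimized the constants or the choice $d=3n$. Lemma 4.1 shows that a bound independent of $n$ requires $d\ge n-O(1)$, and the least $d$ for which the $L^{2,1}$ bound holds remains open. Our proofs cover scalar polynomials in the Chebyshev basis of the first kind. The corresponding questions for general Jacobi bases and for matrix polynomials are also open.

## References

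[1] J. L. Aurentz, T. Mach, L. Robol, R. Vandebril and D. S. Watkins, *Fast and backward stable computation of roots of polynomials, Part II: backward error analysis; companion matrix and companion pencil*, SIAM J. Matrix Anal. Appl., 39 (2018); arXiv:1611.02435.

[2] C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[3] A. Casulli and L. Robol, *Rank-structured QR for Chebyshev rootfinding*, SIAM J. Matrix Anal. Appl., 42 (2021); arXiv:2010.11416.

[4] A. Edelman and H. Murakami, *Polynomial roots from companion matrix eigenvalues*, Math. Comp., 64 (1995), pp. 763–776.

[5] H. L. Montgomery and R. C. Vaughan, *Hilbert's inequality*, J. London Math. Soc. (2), 8 (1974), pp. 73–82.

[6] Y. Nakatsukasa and V. Noferini, *On the stability of computing polynomial roots via confederate linearizations*, Math. Comp., 85 (2016), pp. 2391–2425.

[7] F. Nazarov and V. Peller, *Lipschitz functions of perturbed operators*, C. R. Math. Acad. Sci. Paris, 347 (2009); arXiv:0905.4855.

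[8] V. Noferini and J. Pérez, *Chebyshev rootfinding via computing eigenvalues of colleague matrices: when is it stable?*, Math. Comp., 86 (2017), pp. 1741–1767.

[9] V. Noferini, L. Robol and R. Vandebril, *Structured backward errors in linearizations*, Electron. Trans. Numer. Anal., 54 (2021), pp. 420–442; arXiv:1912.04157.

[10] J. L. Rubio de Francia, *Factorization theory and $A_p$ weights*, Amer. J. Math., 106 (1984), pp. 533–547.

[11] K. Serkh and V. Rokhlin, *A provably componentwise backward stable $O(n^2)$ QR algorithm for the diagonalization of colleague matrices*, arXiv:2102.12186, 2021.
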